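# The Optimal Second-Order Oracle Complexity of Convex Finite Sums with Bounded Gradient and Hessian Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the number of queries needed to minimize the sum of a known convex function and a convex average of $n$ possibly nonconvex components. As in the work of Song, Liu and Jiang, the average has a Lipschitz Hessian, and the gradient and Hessian of every component stay within a constant of those of the average. One query returns the value, gradient and Hessian of one component. Other computation is free and the dimension is unrestricted. With these constants and the initial distance fixed, we show that the randomized complexity is

$$\Theta\big(\min\{\epsilon^{-2},\ n^{3/4}\epsilon^{-1/2},\ n\epsilon^{-2/7}\}\big)$$

for all $n$ and all small $\epsilon$, with no logarithmic factor. The main step is a lower bound that hides each link of a nonlinear convex chain behind Gaussian tensors summing to zero over the components. We also determine the complexity, up to one logarithm, for strongly convex objectives and for convex components. In the latter case the middle term becomes $n+\sqrt{n/\epsilon}$.

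## 1 Introduction

We consider the composite finite-sum problem

$$\min_{x\in\mathbb R^d}\Big\{F(x)\overset{\rm def}{=}f(x)+h(x)\overset{\rm def}{=}\frac1n\sum_{i=1}^n f_i(x)+h(x)\Big\},\tag{1}$$

where $f$ is convex with a Lipschitz Hessian and $h$ is a known proper closed convex function. A point $x$ is an $\epsilon$-accurate solution if $F(x)-F(x^*)\le\epsilon$, where $x^*$ is a minimizer. With exact derivatives and $h=0$, cubic regularization finds one in $O(\epsilon^{-1/2})$ iterations [2], and its accelerated version in $O(\epsilon^{-1/3})$ [3]. The optimal order is $\epsilon^{-2/7}$ [4–7].

Each exact iteration evaluates all $n$ components. Song, Liu and Jiang [1] instead subsample the gradient and the Hessian, assuming that every sample deviates from its mean by at most a constant. For their accelerated method AIPCNM they state the overall complexity $\tilde O(\min\{\epsilon^{-2},n\epsilon^{-1/3}\})$.

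In this paper, we show how far this bound can be improved in the oracle model, with the problem constants fixed and the dimension unrestricted. Its first branch is optimal for $\epsilon\ge n^{-1/2}$. For $n^{-7/6}\le\epsilon\le n^{-1/2}$ the complexity is $n^{3/4}\epsilon^{-1/2}$, and below that it is $n\epsilon^{-2/7}$. The first two rates are attained with gradients and a single component Hessian, and the third with full passes only. Thus, *in the worst case and up to constants, repeated Hessian evaluations begin to save queries exactly where subsampling stops saving them*.

Section 2 compares our results with earlier work in three respects:

- the convex setting;
- the strongly convex setting;
- additional assumptions on the components.

Section 3 constructs the hard instances, and Section 4 gives the matching methods. The proofs are in the appendices.

## 2 Related Work and Main Results

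We first fix the notation and the model. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the induced norm of a matrix or multilinear form. The projection onto a set $V$ is $P_V$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Assumption 1.** Each $f_i$ is twice continuously differentiable. The function $f$ is convex with $L_3$-Lipschitz Hessian, $F$ is $\sigma_2$-strongly convex with $\sigma_2\ge0$, and $\|x_0-x^*\|\le D$. For all $i$ and $x$,

$$\|\nabla f_i(x)-\nabla f(x)\|\le\gamma_1,\qquad\|\nabla^2f_i(x)-\nabla^2f(x)\|\le\gamma_2 .$$

These are the almost sure bounds of [1, Assumption 2]. They imply the variance bounds there with $\tau_j=\gamma_j$.

**Definition 1.** A query $(i,x)$ returns $(f_i(x),\nabla f_i(x),\nabla^2f_i(x))$. An algorithm knows $h$, $x_0$ and the parameters. Its queries and output are arbitrary measurable functions of a random seed and the previous answers.

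**Definition 2.** The complexity $\mathsf T$ is the least number of queries with which some algorithm finds an $\epsilon$-accurate solution with probability at least $2/3$, on every instance of Assumption 1 in every dimension. We write $\mathsf T_{\rm cvx}$ when each $f_i$ is also required to be convex.

One query supplies a stochastic gradient or a Hessian-vector product, so our lower bounds apply to the cost measure of [1]. Our upper bounds count queries only, and do not count the cost of solving subproblems.

Put $\sigma\overset{\rm def}{=}\max\{\sigma_2,\epsilon/D^2\}$. To obtain universal constants we order the parameters.

**Assumption 2.** $\sigma\le L_3D\le\gamma_2\le\gamma_1/D$.

The ordering of the last three quantities does not affect the exponents of $n$, $\epsilon$ and $\sigma_2$ (Corollary 2).

For inexact and stochastic second-order oracles without a finite-sum structure, upper and lower bounds are given in [8, 9]. For first-order methods on finite sums, the leading term is $\sqrt{n/\epsilon}$ with smooth convex components [10]. It is $n^{3/4}\epsilon^{-1/2}$ under mean-square smoothness [11, 12], and the factor $n^{3/4}$ also appears under mean-square Hessian similarity [13].

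Second-order lower bounds for finite sums go back to Arjevani and Shamir [14]. The closest results are those of Tsedenov and Kovalev [15] and of Zhang, Chen, Li and Zhang [16], which are nearly tight for classes defined by Lipschitz conditions on the component Hessians. Table 1 compares them with ours.

**Table 1.** Lower bounds for convex finite sums. An additive $n$ is omitted in the first three rows.

| Reference | Oracle order | Components | Algorithms | Bound |
|---|---|---|---|---|
| [12] | 1 | mean-square Lipschitz gradients | linear span | $n^{3/4}\epsilon^{-1/2}$ |
| [15] | 2 | mean-square Lipschitz Hessians | linear span | $n^{6/7}\epsilon^{-2/7}$ |
| [16] | 2 | each convex, with Lipschitz Hessian | zero-respecting | $n^{5/7}\epsilon^{-2/7}$ |
| **This paper** | 2 | each with bounded deviations | all randomized | $\min\{\epsilon^{-2},n^{3/4}\epsilon^{-1/2},n\epsilon^{-2/7}\}$ |

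The usual construction places each link of a chain in one component with weight $n$. That component then deviates by $n$ times the curvature of the link, which under Assumption 1 gives a middle term of only $\sqrt{n/\epsilon}$. We need a deviation of $\sqrt n$ times the curvature in *every* component. Quadratic instances cannot serve, because $n$ queries reveal them completely.

Peng, Tang and Jia [17] closed a related gap for first-order nonconvex optimization by dense weak hiding. We likewise give every component a weak copy of the hidden information. The additional difficulty here is to hide a nonlinear link from exact Hessians while keeping the average convex.

### 2.1 Overall complexity in the convex setting

**Table 2.** Overall complexity for fixed $\gamma_1,\gamma_2,L_3,D$. In the strongly convex rows, $\sigma_2$ is small and $\epsilon\le\sigma_2D^2$.

| Setting | Result | Complexity |
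|---|---|---|
| Convex | AIPCNM, as stated in [1] | $\tilde O(\min\{\epsilon^{-2},n\epsilon^{-1/3}\})$ |
| | $\mathsf T$ (**this paper**) | $\Theta(\min\{\epsilon^{-2},n^{3/4}\epsilon^{-1/2},n\epsilon^{-2/7}\})$ |
| | $\mathsf T_{\rm cvx}$ (**this paper**) | $\tilde\Theta(\min\{\epsilon^{-2},n+\sqrt{n/\epsilon},n\epsilon^{-2/7}\})$ |
| Strongly convex | AIPCNM, as stated in [1] | $\tilde O(\min\{\sigma_2^{-2/3}\epsilon^{-1},n\sigma_2^{-1/3}\})$ |
| | $\mathsf T$ (**this paper**) | $\tilde\Theta(\min\{(\sigma_2\epsilon)^{-1},n+n^{3/4}\sigma_2^{-1/2},n\sigma_2^{-2/7}\})$ |
| | $\mathsf T_{\rm cvx}$ (**this paper**) | $\tilde\Theta(\min\{(\sigma_2\epsilon)^{-1},n+\sqrt{n/\sigma_2},n\sigma_2^{-2/7}\})$ |

By Table 2, the query bound of [1] can be improved once $\epsilon\ll n^{-1/2}$. For example, at $\epsilon=n^{-3/5}$ it is $n^{6/5}$, while the optimal order is $n^{21/20}$.

### 2.2 Overall complexity in the strongly convex setting

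The branch $n\sigma_2^{-1/3}$ can also be improved. The branch $\sigma_2^{-2/3}\epsilon^{-1}$, however, cannot hold uniformly over this class. For $\epsilon=\sigma_2D^2$ and $n\ge\sigma_2^{-2}$ it gives $\sigma_2^{-5/3}$, whereas $\Omega(\sigma_2^{-2})$ queries are necessary. This particular correction needs only the classical coin-testing argument.

### 2.3 Additional assumptions on the components

Convexity of the components lowers the middle term, so the nonconvex components of our main construction are unavoidable. The construction also settles a case between [15] and [16]. The bound $O(n\log n+n^{6/7}\epsilon^{-2/7})$ of [15] was improved in [16] by assuming both individual smoothness and individual convexity. Corollary 1 shows that individual smoothness alone does not improve the term $n^{6/7}\epsilon^{-2/7}$.

## 3 The masked chain and the lower bounds

In this section $h=0$ and $x_0=0$. Fix an integer $K\ge1$ and a sufficiently large universal integer $C_0$, and set

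$$m=C_0nK,\qquad s^2=\frac{C_0n}{m},\qquad\rho_0=\frac1{C_0nK},\qquad R=C_0nK^3,\qquad\mu=\frac1{150K^2}.$$

We use three fixed functions.

- The function $\varphi(t)=(1+t^4)^{1/4}-1$ is even and convex, and $\varphi(t)\ge|t|-1$.
- The bump $\beta:\mathbb R\to[0,1]$ is smooth and even. It equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$.
- The norm $\mathcal N$ on $\mathbb R^2$ has as its unit ball the square $[-1,1]^2$ with smoothly and symmetrically rounded corners. We require $\mathcal N(a,b)=\max\{|a|,|b|\}$ whenever one of $|a|,|b|$ is at least twice the other. Note that $\mathcal N(a,b)\ge\max\{|a|,|b|\}$ everywhere.

For a unit vector $v\in\mathbb R^m$ and $(y,z,y')\in\mathbb R\times\mathbb R^m\times\mathbb R$, write $\rho=\|(y,z)\|$ and define the link $\Phi_v$ by

$$\Phi^0_v=\varphi\Big(\mathcal N\big(\|z-yv\|,\ \langle v,z\rangle-y'\big)\Big),\qquad\Phi_v=\big(1-\beta(\rho/\rho_0)\beta(y'/\rho_0)\big)\Phi_v^0 .$$

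The link passes the value of $y$ to $y'$ through the direction $v$. Let $v_1,\dots,v_K$ be independent uniform unit vectors. On $w=(y_1,z_1,\dots,y_K,z_K,y_{K+1})\in\mathbb R^N$, where $N=K(m+1)+1$, the chain is

$$G(w)=\varphi(y_1-10K)+\sum_{k=1}^K\Phi_{v_k}(y_k,z_k,y_{k+1}).$$

Following [10, 18], we hide the coordinates with an independent, uniformly random matrix $U\in\mathbb R^{d\times N}$ with orthonormal columns. For $Q:\mathbb R^N\to\mathbb R$ let

$$\mathcal L[Q](x)=\beta(\|x\|/R)\,Q(U^\top x)+\frac\mu2\|x\|^2,\qquad\text{and put}\quad f=\mathcal L[G].$$

By the coordinates $y_k,z_k$ of $x$ we mean those of $U^\top x$.

**Lemma 1.** The function $f$ is $\mu/2$-strongly convex, $\|\nabla^3f\|\le C$ and $\|x^*\|^2\le300K^3$. If $|y_{K+1}|\le1$ or $\|x\|\ge R$, then $f(x)-f(x^*)\ge K$.

The next lemma is the reason for the form of the link. Until $z$ has constant correlation with $v$, the link ignores a small $y'$ and is analytic in $v$. Put $\omega=2yz/\rho^2$, so that $\|\omega\|\le1$ and $\|z-yv\|^2=\rho^2(1-\langle v,\omega\rangle)$. Define $b_p$ by the Taylor expansion

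$$\big(1-\beta(\rho/\rho_0)\big)\,\varphi\big(\rho\sqrt{1-\theta}\big)=\sum_{p\ge0}b_p(\rho)\,\theta^p .$$

Every $b_p$ vanishes for $\rho\le\rho_0$, so the value of $\omega$ at $\rho=0$ is irrelevant.

**Lemma 2.** For $0\le j\le3$ we have $|b_p^{(j)}(\rho)|\le C2^p\min\{\rho^4,\rho\}\rho^{-j}$. Near any point with $|y'|<\rho_0/4$ and $|\langle v,z\rangle|\le\|z\|/8$, the link $\Phi_v$ equals

$$\hat\Phi_v(y,z)\overset{\rm def}{=}\big(1-\beta(\rho/\rho_0)\big)\varphi(\|z-yv\|)=\sum_{p\ge0}b_p(\rho)\langle v,\omega\rangle^p.\tag{2}$$

We now split $G$ as $\frac1n\sum_iG_i$ in two ways, and put $f_i=\mathcal L[G_i]$.

**The dense splitting** ($\nu=\sqrt n$). For a sequence $\Xi=(\Xi^p)_{p\ge1}$ of tensors $\Xi^p\in(\mathbb R^m)^{\otimes p}$, define the mask

$$M_\Xi(y,z)=\sum_{p\ge1}4^{-p}b_p(\rho)\langle\Xi^p,\omega^{\otimes p}\rangle .$$

Let $Z_{ik}$ be such sequences, with all entries independent $N(0,s^2)$. Set

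$$\Xi_{ik}=Z_{ik}-\frac1n\sum_{j=1}^nZ_{jk},\qquad G_i=G+\sum_{k=1}^KM_{\Xi_{ik}}(y_k,z_k).$$

**The sparse splitting** ($\nu=n$). As in [14], choose independent uniform owners $I_k\in\{1,\dots,n\}$, and set $G_i=\varphi(y_1-10K)+n\sum_{k:I_k=i}\Phi_{v_k}$.

**Lemma 3.** For either splitting, with probability at least $0.99$, for all $i$ and $x$,

$$\|\nabla(f_i-f)(x)\|\le C\nu K,\qquad\|\nabla^2(f_i-f)(x)\|\le C\nu,\qquad\|\nabla^3(f_i-f)(x)\|\le C\nu.$$

In the sparse splitting every $f_i$ is convex.

By (2), a dense component shows $v$ only through the tensors $4^pv^{\otimes p}+\Xi^p$, as in the spiked tensor model [19]. The spikes grow with $p$, but a second-order query sees an exponentially small part of each. We exploit this by a truncated change of measure, an idea used for spiked matrices in [20].

**Lemma 4.** Fix $k$. A deterministic player adaptively proposes at most $\lceil n/2\rceil$ triples $(i,y,z)$. After each proposal, let $V$ be the span of the vectors $z$ proposed so far. If $\|P_Vv_k\|>1/8$, the player wins. Otherwise it receives the value, gradient and Hessian of $\hat\Phi_{v_k}+M_{\Xi_{ik}}$ at $(y,z)$. Then the player wins with probability at most $1/100$.

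Applying Lemma 4 along the chain and rescaling gives the following theorem.

**Theorem 1 (The hard instance).** Let $n,K\ge1$, $\sigma,D>0$ and $\nu\in\{\sqrt n,n\}$. For every algorithm making at most $cnK$ queries there is an instance with $h=0$, in dimension polynomial in $n$ and $K$, such that:

1. $f$ is $\sigma$-strongly convex, $\|x^*\|\le D$ and $\|\nabla^3f\|\le C\sigma K^{7/2}/D$;
2. the first three derivatives of each $f_i-f$ are bounded by $C\nu\sigma K^2D$, $C\nu\sigma K^2$ and $C\nu\sigma K^{7/2}/D$, respectively;
3. each $f_i$ is convex if $\nu=n$;
4. the output has error at least $2\sigma D^2$ with probability at least $0.9$.

Define

$$\mathcal C(\nu)=\min\left\{\frac{\gamma_1^2}{\sigma\epsilon},\quad n+n\sqrt{\frac{\gamma_2}{\nu\sigma}},\quad n\Big(\frac{L_3D}{\sigma}\Big)^{2/7}\right\}.$$

**Theorem 2 (The lower bounds).** Under Assumption 2, $\mathsf T\ge c\,\mathcal C(\sqrt n)$ and $\mathsf T_{\rm cvx}\ge c\,\mathcal C(n)$. Both bounds hold already for $h=0$.

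**Corollary 1 (Individually Lipschitz Hessians).** Consider instead the class, in unrestricted dimension, where $h=0$, $f$ is convex, $\|x_0-x^*\|\le D$, and every $f_i$ has an $L$-Lipschitz Hessian but may be nonconvex. If $LD^3/\epsilon\ge C\sqrt n$, then every randomized algorithm needs $c\,n^{6/7}(LD^3/\epsilon)^{2/7}$ queries to succeed with probability $2/3$.

## 4 The matching proximal Newton methods

The upper bounds adapt known techniques. We prove them because Assumption 1 allows a nonsmooth $h$ and gives no bound on $\|\nabla^2f\|$. Assumptions 1 and 2 hold in the lemmas and theorems of this section.

Let $X=\{x:\|x-x_0\|\le D\}$, and let $\bar h$ be $h$ plus the indicator of $X$. Put $H=\nabla^2f_1(x_0)+\gamma_2I$. Then $H\succeq0$ and $\|\nabla^2f-H\|\le3\gamma_2$ on $X$. Algorithm 1 combines a shifted Hessian and two gradient estimates, as in [1], with Tseng's correction [21].

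**Algorithm 1** (Corrected inexact proximal Newton step)

1. Input: $z\in X$ and $0<\eta\le1/(8\gamma_2)$.
2. Draw an estimate $g=\nabla f(z)+e$.
3. Let $x$ minimize $\langle g,u\rangle+\frac12\langle(H+\eta^{-1}I)(u-z),u-z\rangle+\bar h(u)$ over $u$.
4. Draw a fresh unbiased estimate $g'=\nabla f(x)+e'$.
5. Return $x$ and $z^+=P_X\big(x-\eta(g'-g-H(x-z))\big)$.

**Lemma 5.** For every $u\in X$ fixed before the step,

$$2\eta\,\mathbb E[F(x)-F(u)]\le\mathbb E\Big[\|z-u\|^2-\|z^+-u\|^2-\tfrac12\|x-z\|^2+3\eta^2(\|e\|^2+\|e'\|^2)\Big].$$

We use three methods:

- **(a)** Algorithm 1 with single-sample gradients;
- **(b)** Algorithm 1 with variance reduction and the epoch momentum of Katyusha X [11];
- **(c)** exact cubic steps with the damped acceleration of [5], where the regularization is guessed from the accumulated weight as in [9].

**Lemma 6.** Let $0<r\le D$ and $\mathbb E\|z_0-x^*\|^2\le r^2$. Starting from $z_0$, methods (a), (b) and (c) reach expected error $\sigma r^2/10$. Their expected numbers of queries are, respectively,

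$$O\Big(\frac{\gamma_1^2}{\sigma^2r^2}\Big),\qquad O\Big(n+n^{3/4}\sqrt{\frac{\gamma_2}\sigma}\Big),\qquad O\Big(n\Big(\frac{L_3D}\sigma\Big)^{2/7}\Big).$$

In (a) and (b) the input and output lie in $X$. In (c) they are deterministic.

**Theorem 3 (General components).** $\mathsf T\le C\,\mathcal C(\sqrt n)\log(2\sigma D^2/\epsilon)$. In particular, $\mathsf T=\Theta(\mathcal C(\sqrt n))$ with universal constants when $\sigma_2=0$.

**Theorem 4 (Convex components).** $\mathsf T_{\rm cvx}\le C\,\mathcal C(n)\log(2L_3D^3/\epsilon)$.

Finally, we remove the ordering of the constants.

**Corollary 2 (Overall complexity).** Fix any positive $\gamma_1,\gamma_2,L_3,D$. The entries for $\mathsf T$ and $\mathsf T_{\rm cvx}$ in Table 2 hold for all $n$ whenever $\sigma\le\min\{L_3D,\gamma_2,\gamma_1/D\}$, with constants depending only on the four fixed parameters.

## A Some technical results

**Lemma 7.** The following standard estimates hold.

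1. If $Z\in(\mathbb R^m)^{\otimes p}$ has independent centered Gaussian entries of variance at most $s^2$, then $\Pr(\|Z\|>6ps\sqrt m)\le2e^{-2p^2m}$.
2. If $V\subset\mathbb R^m$ is a fixed subspace of dimension at most $m/256$ and $v$ is a uniform unit vector, then $\Pr(\|P_Vv\|>1/8)\le2e^{-c_1m}$ for a universal $c_1>0$.
3. For probability measures $\mathbb P,\mathbb Q$ and an event $E$, we have $\mathbb P(E)\log(1/\mathbb Q(E))\le{\rm KL}(\mathbb P\|\mathbb Q)+\log2$.

*Proof.* For part 1, take a $1/(2p)$-net of the sphere with at most $(1+4p)^m\le e^{2pm}$ points. The norm of $Z$ is at most twice its largest absolute value on $p$-tuples from the net. A union bound gives probability at most $2e^{2p^2m-9p^2m/2}$.

For part 2, the function $\|P_Vv\|$ is $1$-Lipschitz with mean at most $1/16$. Such a function exceeds its mean by $t$ with probability at most $2e^{-cmt^2}$ [23, Theorem 5.1.4].

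Part 3 is the data processing inequality for the indicator of $E$, together with the bound $\log2$ on binary entropy. ∎

## B Proofs for Section 3

In the proofs of Lemmas 1 and 2, the constants $C$ do not depend on $C_0$.

### Proof of Lemma 1

First, we bound one link. The map $(e,e')\mapsto\mathcal N(\|e\|,e')$ is a norm on $\mathbb R^{m+1}$. It equals $|e'|$ where $\|e\|\le|e'|/2$, so it is smooth away from the origin. With $t=\|(e,e')\|$, its $j$-th derivative is at most $Ct^{1-j}$ for $j\le3$, independently of $m$.

We also have $|\varphi^{(j)}(t)|\le C\min\{t^4,t\}t^{-j}$ for $0\le j\le3$. By the chain rule, the composition of $\varphi$ with this norm obeys the same bound, and hence is $C^3$ at the origin too. The linear map $(y,z,y')\mapsto(z-yv,\langle v,z\rangle-y')$ has norm at most $2$. Therefore $\Phi_v^0$ is convex, its first three derivatives are bounded by $C$, and $\|\nabla^j\Phi_v^0\|\le C\|(y,z,y')\|^{4-j}$.

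The inner cutoff acts only where $\rho,|y'|\le2\rho_0$. Thus

$$\|\nabla^j(\Phi_v-\Phi_v^0)\|\le C\rho_0^{4-j},\qquad0\le j\le3.$$

Links of equal parity use disjoint variables. It follows that

$$G(0)\le10K,\quad\|\nabla G\|\le CK,\quad\|\nabla^2G\|,\|\nabla^3G\|\le C,\quad\nabla^2G\succeq-C\rho_0^2I.\tag{3}$$

Second, we treat the outer cutoff $\chi(x)=\beta(\|x\|/R)$. It satisfies $\|\nabla^j\chi\|\le CR^{-j}$ and vanishes for $\|x\|\ge2R$. Suppose that $|Q(0)|,\|\nabla Q\|\le\Lambda K$ and $\|\nabla^2Q\|,\|\nabla^3Q\|\le\Lambda$. For $q(x)=\chi(x)Q(U^\top x)$, the product rule and $R\ge K$ give

$$\|\nabla q\|\le C\Lambda K,\qquad\|\nabla^2q-\chi\,U\nabla^2Q\,U^\top\|\le\frac{C\Lambda K}R,\qquad\|\nabla^3q\|\le C\Lambda.\tag{4}$$

For large $C_0$,

$$Cn(\rho_0^2+K/R)\le\mu/2.\tag{5}$$

Then (3)–(5) give $\nabla^2f\succeq\frac\mu2I$ and $\|\nabla^3f\|\le C$.

Third, $G\ge0$, and $G$ vanishes at the point with $y_k=10K$ and $z_k=10Kv_k$. This point has squared norm at most $300K^3$. Hence $\frac\mu2\|x^*\|^2\le f(x^*)\le K$, which bounds $\|x^*\|$.

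Finally, $|y-y'|\le\|z-yv\|+|\langle v,z\rangle-y'|$ implies $\Phi_v^0\ge|y-y'|/2-1$. The same bound holds for $\Phi_v$, since its right side is negative where the cutoff acts. If $\|x\|\le R$ and $|y_{K+1}|\le1$, then

$$f(x)\ge\tfrac12(10K-1)-(K+1)\ge2K.$$

If $\|x\|\ge R$, then $f(x)\ge\mu R^2/2\ge2K$. ∎

### Proof of Lemma 2

Let $\rho>0$, and take complex $\zeta,\theta$ with $|\zeta-\rho|\le\rho/8$ and $|\theta|\le1/2$. The argument of $\zeta^4(1-\theta)^2$ has absolute value at most $4\arcsin(1/8)+\pi/3<\pi/2$. Thus $(1+\zeta^4(1-\theta)^2)^{1/4}-1$ is holomorphic near this polydisc, and its modulus there is at most $C\min\{\rho^4,\rho\}$. Cauchy's estimates give the claimed bound without the cutoff. The cutoff preserves it, because its $j$-th derivative is at most $C\rho^{-j}$.

Now take a point as in the statement. If $\rho<\rho_0$, all terms vanish near it. Otherwise $|\langle v,\omega\rangle|\le1/8$, and

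$$|\langle v,z\rangle-y'|\le\tfrac38\rho<\tfrac12\sqrt{7/8}\,\rho\le\tfrac12\|z-yv\|.$$

Near the point, the value of $\mathcal N$ is therefore $\|z-yv\|$, and $\beta(y'/\rho_0)=1$. This proves (2). The coefficient bounds allow termwise differentiation of the series up to order three. ∎

### Proof of Lemma 3

For the dense splitting, Lemma 7 gives $\|\Xi_{ik}^p\|\le6p\sqrt{C_0n}$ for all $i,k,p$, except with probability $4nKe^{-2m}\le0.01$. Almost surely the bound fails for only finitely many $p$, so the masks are almost surely well defined.

Since $\|\omega\|\le1$ and $\|\nabla^j\omega\|\le C\rho^{-j}$, the $j$-th derivative of $\langle\Xi^p,\omega^{\otimes p}\rangle$ is at most $Cp^j\|\Xi^p\|\rho^{-j}$. For $j=1,2,3$, Lemma 2 then yields

$$\|\nabla^jM_{\Xi_{ik}}\|\le C\sqrt n\sum_{p\ge1}p^42^{-p}\min\{\rho^4,\rho\}\rho^{-j}\le C\sqrt n .$$

Masks with different $k$ use disjoint variables and vanish at zero. Hence (4) applies to $G_i-G$ with $\Lambda=C\sqrt n$.

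For the sparse splitting, $G_i$ satisfies (3) with every bound multiplied by $n$. Then (4) gives the deviations, and (5) gives $\nabla^2f_i\succeq\frac\mu2I$. ∎

### Proof of Lemma 4

We drop the index $k$. Whether the player wins depends on at most $q=\lceil n/2\rceil-1\le n/2$ answers.

First, we remove the dependence between components. Given $v$ and the tensors of the components already used, the tensors of the unused components are exchangeable. We may therefore assign $\Xi_1,\dots,\Xi_q$ to the components in order of first use. For each tensor entry, their covariance matrix is

$$s^2\big(I_q-\mathbf 1\mathbf 1^\top/n\big)\succeq\tfrac{s^2}2I_q.$$

So we can write $\Xi_j=\Xi_j'+\Xi_j''$, where all entries of $\Xi'$ are independent $N(0,s^2/2)$ and $\Xi''$ is independent of $(v,\Xi')$. We condition on $\Xi''$ and reveal it to the player.

Second, we describe the answers. Let $\mathcal H=\bigoplus_{p\ge1}(\mathbb R^m)^{\otimes p}$ with the entrywise inner product. Let $S(V)\subset\mathcal H$ be the closed span of the products $u_1\otimes\dots\otimes u_p$ in which all but at most two factors lie in $V$. Put $\psi=(4^pv^{\otimes p})_{p\ge1}$.

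By (2), an answer consists, up to known terms, of finitely many numbers $\langle a,\psi+\Xi_j'\rangle$. Here $a$ is a partial derivative of order at most two of $(4^{-p}b_p(\rho)\omega^{\otimes p})_{p\ge1}$. It lies in $\mathcal H$ by Lemma 2, and in $S(V)$ because $\omega\in V$.

The sequence $\psi$ is not in $\mathcal H$. However, its projection $\psi_V$ onto $S(V)$, taken degree by degree, is in $\mathcal H$ as long as $\kappa=\|P_Vv\|^2\le1/64$. Indeed, expanding $v=P_Vv+P_{V^\perp}v$ gives

$$\|\psi_V\|_{\mathcal H}^2=\sum_{p\ge1}16^p\sum_{j\le\min\{2,p\}}\binom pj\kappa^{p-j}(1-\kappa)^j\le\sum_{p\ge1}3p^2\,16^p\,64^{2-p}\overset{\rm def}{=}C_1<\infty.\tag{6}$$

Moreover, $\langle a,\psi\rangle=\langle a,\psi_V\rangle$ for $a\in S(V)$.

Third, we change the measure. Let $\mathbb P$ be the joint law of $v$ and the transcript, stopped when the player wins or after $q$ answers. Define $\mathbb Q$ with the same stopping rule, but with $\psi$ replaced by zero in the answers.

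Regard each scalar measurement as a vector in $\mathcal H^q$. Apply Gram–Schmidt in the order of measurement and discard dependent vectors. This gives an equivalent transcript with adaptively chosen orthonormal vectors $a_l$. They all lie in $S(V)^q$, where $V$ is the span at the last answered proposal. Let $\Psi=(\psi,\dots,\psi)$. Given $v$ and the past, the $l$-th measurement is $N(\langle a_l,\Psi\rangle,s^2/2)$ under $\mathbb P$ and $N(0,s^2/2)$ under $\mathbb Q$. Therefore

$${\rm KL}(\mathbb P\|\mathbb Q)\overset{①}{=}\frac1{s^2}\,\mathbb E_{\mathbb P}\sum_l\langle a_l,\Psi\rangle^2\overset{②}{\le}\frac{qC_1}{s^2}\le\frac{C_1m}{2C_0},$$

where ① is the chain rule for relative entropy, and ② uses Bessel's inequality and (6).

Finally, under $\mathbb Q$ we may let the player continue regardless of winning. The span of all its proposals is then independent of $v$ and has dimension at most $n\le m/256$. By Lemma 7, $\mathbb Q(\text{win})\le2e^{-c_1m}$ and

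$$\mathbb P(\text{win})\le\frac{C_1m/(2C_0)+\log2}{c_1m-\log2}.$$

Since $m\ge C_0$, this is at most $1/100$ for large $C_0$. ∎

### Proof of Theorem 1

Let $n_0=\lceil n/2\rceil$ for the dense splitting and $n_0=\lfloor n/100\rfloor$ for the sparse one. In the sparse case we assume $n\ge100$. For smaller $n$, use $n$ copies of the dense instance with one component, and decrease $c$. We first consider the unscaled instance and an algorithm with $T\le Kn_0/2$ queries.

We define an idealized run that starts in stage $1$. A query $(i,x)$ proposed in stage $k\le K$ is handled by the first applicable rule.

1. If $n_0$ queries have been answered in this stage, the stage ends *normally*.
2. In the dense case, let $V$ be spanned by the coordinates $z_k$ of this query and of the earlier queries of the stage. If $\|P_Vv_k\|>1/8$, the stage ends *early*. In the sparse case, it ends early if $i=I_k$.
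3. Otherwise the query is answered using $\mathcal L[G_i^k]$. Here $G_i^k$ is $G_i$ with all links and masks of index above $k$ deleted and, in the dense case, with $\Phi_{v_k}$ replaced by $\hat\Phi_{v_k}$.

When a stage ends, the same query is proposed in the next stage. The run is aborted if it reaches stage $K+1$.

First, abortion is unlikely. Condition on the seed, on $U$ and on all random objects of index below $k$. Stage $k$ then ends early with probability at most $1/100$. In the dense case this is Lemma 4. In the sparse case the algorithm has $n_0$ guesses at the uniform index $I_k$. By Markov's inequality, fewer than $K/2$ stages end early with probability at least $0.98$. On that event, abortion would require more than $Kn_0/2$ answers, which is impossible.

Second, later coordinates stay hidden. Let $x_1,\dots,x_T$ be the queries and $x_{T+1}$ the output. Let $k_t$ be the stage in which $x_t$ is first produced. Write $U_{\le k}$ for the columns belonging to $(y_j,z_j)_{j\le k}$, and $U_{>k}$ for the remaining columns.

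The event $\{k_t=k\}$, and the point $x_t$ on that event, depend on $U$ only through $U_{\le k}$. Given these columns, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Markov's inequality,

$$\Pr\Big(\exists t:\ k_t\le K,\ \|x_t\|\le2R,\ \|U_{>k_t}^\top x_t\|\ge\frac{\rho_0}4\Big)\le\frac{64(T+1)NR^2}{(d-N)\rho_0^2}.$$

This is at most $0.01$ for some $d$ polynomial in $n$ and $K$.

Third, outside these two exceptional events the idealized and real runs agree. Consider a query answered in stage $k\ge k_t$. If $\|x_t\|>2R$, both functions equal $\frac\mu2\|x\|^2$ near $x_t$. Otherwise all links and masks of index above $k$ vanish near $x_t$. Link $k$ equals $\hat\Phi_{v_k}$ there by Lemma 2 in the dense case, and is absent from the component in the sparse case. Agreement follows by induction on $t$.

The output then satisfies $|y_{K+1}|\le1$ or $\|x_{T+1}\|>2R$, so its error is at least $K$ by Lemma 1. This event and the bounds of Lemma 3 hold together with probability at least $0.96$. By averaging, some fixed instance satisfying those bounds gives error at least $K$ with probability at least $0.9$.

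Finally, apply this conclusion to the rescaled components $\alpha\ell^2f_i(x/\ell)$, where

$$\alpha=600\sigma K^2,\qquad\ell=D/\sqrt{300K^3}.$$

The $j$-th derivatives are multiplied by $\alpha\ell^{2-j}$, and the minimizer by $\ell$. The strong convexity constant becomes $2\sigma$, and the error becomes $\alpha\ell^2K=2\sigma D^2$. All four claims follow. ∎

### Proof of Theorem 2

First, we show that $c\min\{n,\gamma_1^2/(\sigma\epsilon)\}$ queries are necessary, even with convex components. Put $\delta=40\max\{n^{-1/2},\sqrt{\sigma\epsilon}/\gamma_1\}$. If $\delta>1/2$, it suffices that one query is necessary, which is shown by two steep quadratics with minimizers $\pm D$.

Otherwise draw a uniform sign $\theta$, and then independent signs $s_i$ with mean $\theta\delta$. In dimension one let

$$f_i(x)=\frac\lambda2x^2-\frac{\gamma_1}2s_ix,\qquad\lambda=\max\{\sigma,\gamma_1\delta/D\}.$$

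By Chebyshev's inequality, $\theta\cdot\frac1n\sum_is_i\in[\delta/2,3\delta/2]$ with probability at least $0.99$. On this event Assumption 1 holds, and every $x$ with $\theta x\le0$ has error at least

$$\frac{\gamma_1^2\delta^2}{32\lambda}=\min\Big\{\frac{\gamma_1^2\delta^2}{32\sigma},\frac{\gamma_1\delta D}{32}\Big\}>\epsilon,$$

where we used $\sigma D^2\ge\epsilon$. A correct algorithm thus identifies $\theta$ with probability at least $0.66$. Each query reveals at most one sign, whose two possible laws have relative entropy at most $3\delta^2$. Pinsker's inequality gives $T\ge c\delta^{-2}$.

Second, for a small universal $c_2>0$ let

$$K=\Big\lfloor c_2\min\Big\{\sqrt{\gamma_2/(\nu\sigma)},\ (L_3D/\sigma)^{2/7}\Big\}\Big\rfloor .$$

If $K=0$, then $\mathcal C(\nu)\le C\min\{n,\gamma_1^2/(\sigma\epsilon)\}$, and the first step applies. If $K\ge1$, the instance of Theorem 1 satisfies Assumption 1, because $\gamma_2D\le\gamma_1$ and $\sigma\ge\sigma_2$. Its error $2\sigma D^2$ exceeds $\epsilon$, and $nK\ge c\,\mathcal C(\nu)$. ∎

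### Proof of Corollary 1

Apply Theorem 1 with $\nu=\sqrt n$, $\sigma=\epsilon/D^2$ and $K=\lfloor c(LD^3/(\sqrt n\,\epsilon))^{2/7}\rfloor\ge1$. Its first two claims give $\|\nabla^3f_i\|\le L$. ∎

## C Proofs for Section 4

### Proof of Lemma 5

Optimality gives $\xi=-g-(H+\eta^{-1}I)(x-z)\in\partial\bar h(x)$. Let $\zeta=g'-g-H(x-z)$, so that $x-\eta\zeta=z-\eta(g'+\xi)$. Since the projection is nonexpansive, expanding the square gives

$$\|z^+-u\|^2\le\|z-u\|^2-2\eta\langle g'+\xi,x-u\rangle+\eta^2\|\zeta\|^2-\|x-z\|^2.$$

Also $\|\zeta\|^2\le27\gamma_2^2\|x-z\|^2+3\|e\|^2+3\|e'\|^2$, and $27\eta^2\gamma_2^2\le1/2$. Finally, unbiasedness and convexity give $\mathbb E\langle g'+\xi,x-u\rangle\ge\mathbb E[F(x)-F(u)]$. ∎

### Proof of Lemma 6

**Method (a).** Use $\nabla f_i$ with a fresh uniform $i$ for each estimate, so that $\|e\|,\|e'\|\le\gamma_1$. Put $\delta=\sigma r^2/10$ and $\eta=\delta/(6\gamma_1^2)$. Assumption 2 gives $\eta\le1/(8\gamma_2)$. Run $T=\lceil r^2/(\eta\delta)\rceil$ steps and average the points $x$. By Lemma 5, the expected error is at most $r^2/(2\eta T)+3\eta\gamma_1^2\le\delta$.

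**Method (b).** An epoch starts at an anchor $y\in X$ and computes $\nabla f(y)$. It iterates Algorithm 1 from $y$ with $\eta=1/(8\gamma_2\sqrt n)$ and the estimator $\nabla f_i(\cdot)-\nabla f_i(y)+\nabla f(y)$. Write $(x_t,z_{t+1})$ for the result of the step from $z_t$. Assumption 1 gives

$$\|e\|^2+\|e'\|^2\le\gamma_2^2\big(3\|z_t-y\|^2+2\|x_t-z_t\|^2\big).$$

With $d_t=\|z_t-u\|^2$, Lemma 5 becomes

$$2\eta\,\mathbb E[F(x_t)-F(u)]\le\mathbb E\Big[d_t-d_{t+1}+\frac1{2n}\|z_t-y\|^2\Big].$$

Stop at an independent geometric index $\tau\in\{0,1,\dots\}$ of mean $n$. Then $\mathbb E[d_\tau-d_{\tau+1}]=(d_0-\mathbb Ed_\tau)/n$, and the epoch uses $O(n)$ queries in expectation. For $\Gamma=(y-z_\tau)/(\eta n)$ we obtain

$$\mathbb EF(x_\tau)\le F(u)+\mathbb E\Big[\langle\Gamma,y-u\rangle-\frac{\eta n}4\|\Gamma\|^2\Big].\tag{7}$$

Set $A_k=\eta nk^2/8$ and $a_k=A_{k+1}-A_k$, so that $a_k^2\le A_{k+1}\eta n/2$. Let $p_0=v_0$ be the starting point. Run epoch $k$ at $y=(A_kp_k+a_kv_k)/A_{k+1}$, and put

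$$p_{k+1}=x_\tau,\qquad v_{k+1}=P_X(v_k-a_k\Gamma).$$

Apply (7) with $u=(A_kp_k+a_kx^*)/A_{k+1}$ and multiply by $A_{k+1}$. By convexity, the expectation of $A_k(F(p_k)-F(x^*))+\frac12\|v_k-x^*\|^2$ does not increase, where the first term is zero for $k=0$. Hence

$$\mathbb EF(p_k)-F(x^*)\le\frac{32\gamma_2r^2}{\sqrt n\,k^2},$$

and $O(1+n^{-1/4}\sqrt{\gamma_2/\sigma})$ epochs suffice.

**Method (c).** Let $x=\mathcal T(y)$ minimize the second-order Taylor polynomial of $f$ at $y$ plus $\frac{L_3}3\|\cdot-y\|^3+h$. Taylor's bound gives $F(x)-F(x^*)\le\frac{L_3}2\|y-x^*\|^3$. Put $\Lambda=L_3\|x-y\|$ and

$$g=\nabla f(x)-\nabla f(y)-(\nabla^2f(y)+\Lambda I)(x-y)\in\partial F(x).$$

If $\Lambda=0$, then $x$ is optimal and we stop. Otherwise, squaring $\|g+\Lambda(x-y)\|\le\frac\Lambda2\|x-y\|$ gives

$$\langle g,y-x\rangle\ge\frac{\|g\|^2}{2\Lambda}+\frac38\Lambda\|x-y\|^2.\tag{8}$$

Start with $p=\mathcal T(z_0)$, $v=z_0$ and $A=1/(L_3r)$. The potential $W=A(F(p)-F(x^*))+\frac12\|v-x^*\|^2$ is then at most $r^2$. In each iteration set

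$$t=(L_3rA)^{2/7},\quad a=\frac At,\quad\lambda=\frac{A+a}{a^2},\quad y=\frac{Ap+av}{A+a},\quad x=\mathcal T(y),\quad\theta=\min\Big\{1,\frac\lambda\Lambda\Big\},$$

and update

$$A^+=A+\theta a,\qquad p^+=\frac{(1-\theta)Ap+\theta(A+a)x}{A^+},\qquad v^+=v-\theta ag.$$

Then

$$W^+-W\overset{①}{\le}\theta(A+a)\langle g,x-y\rangle+\frac{\theta^2a^2}2\|g\|^2\overset{②}{\le}-\frac38\theta(A+a)\Lambda\|x-y\|^2,$$

where ① uses convexity and $g\in\partial F(x)$, and ② uses (8) and $\theta\Lambda\le\lambda$.

If $\theta=1$, then $t^+=t(1+1/t)^{2/7}\ge t+1/5$, since $t\ge1$. If $\theta<1$, then $\|x-y\|\ge\lambda/L_3$ and $\lambda\ge t^2/A$, so $W$ drops by at least $3A\lambda^3/(8L_3^2)\ge3r^2/(8t)$. Thus $t$ reaches any $\bar t\ge1$ in $O(\bar t)$ iterations of $2n$ queries each. The error is then at most $r^2/A\le L_3r^3\bar t^{-7/2}$. Take $\bar t=(10L_3D/\sigma)^{2/7}$. ∎

### Proof of Theorem 3

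Choose the method corresponding to the smallest term of $\mathcal C(\sqrt n)$, and start from $x_0$ with $r=D$. If $\sigma=\epsilon/D^2$, one call gives expected error $\epsilon/10$.

Otherwise $\sigma=\sigma_2$, and strong convexity gives $\mathbb E\|x-x^*\|^2\le r^2/4$ after each call. Halve $r$ and repeat, ending with the first call for which $\sigma r^2\le\epsilon$. There are $O(\log(2\sigma D^2/\epsilon))$ calls. Each has $\sigma r^2\ge\epsilon/4$, and so costs $O(\mathcal C(\sqrt n))$ queries in expectation.

Stop the algorithm at ten times the resulting bound on its expected number of queries. By Markov's inequality, it succeeds with probability at least $4/5$. ∎

### Proof of Theorem 4

Methods (a) and (c) give the first and third terms of $\mathcal C(n)$. For the second, we use a restarted version of the accelerated method of [22] in a fixed Hessian norm. Put

$$\psi=\bar h+\frac\epsilon{20D^2}\|\cdot-x_0\|^2,\qquad B=\nabla^2f(x_0)+8\gamma_2I,\qquad\|u\|_B^2=\langle Bu,u\rangle.$$

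Let $u^*$ minimize $P=f+\psi$, and write $\Delta(u)=P(u)-P(u^*)$.

First, both $P-\frac\sigma{20}\|\cdot\|^2$ and $P-\frac12\|\cdot\|_B^2+\frac{9\gamma_2}2\|\cdot\|^2$ are convex. Taking the convex combination that cancels the Euclidean terms gives

$$\|u-u^*\|_B^2\le2\kappa\Delta(u),\qquad\kappa=1+90\gamma_2/\sigma.\tag{9}$$

Second, $\nabla^2f_i\preceq B$ within distance $7D$ of $x_0$. On $X$ we have $\|B-\nabla^2f_i\|\le10\gamma_2$, so $\|B^{-1}\nabla^2f_i\|\le3$. For $w,y\in X$, the point $w-B^{-1}(\nabla f_i(w)-\nabla f_i(y))$ is therefore within distance $7D$ of $x_0$.

The function $\mathcal D_{f_i}(\cdot,y)=f_i(\cdot)-f_i(y)-\langle\nabla f_i(y),\cdot-y\rangle$ is nonnegative. Bounding its value at that point by its quadratic upper model at $w$ gives

$$\|\nabla f_i(w)-\nabla f_i(y)\|_{B^{-1}}^2\le2\mathcal D_{f_i}(w,y).\tag{10}$$

Third, let $\theta=\min\{1/2,\sqrt{n/(3\kappa)}\}$. Given $z$ and an anchor $w$, draw a uniform $i$ and set

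$$y=\theta z+(1-\theta)w,\qquad g=\nabla f_i(y)-\nabla f_i(w)+\nabla f(w),$$

$$z^+=\arg\min_u\Big\{\langle g,u\rangle+\psi(u)+\frac{3\theta}2\|u-z\|_B^2\Big\},\qquad x=\theta z^++(1-\theta)w.$$

Smoothness in the $B$-norm and Young's inequality give

$$f(x)\le f(y)+\theta\langle g,z^+-z\rangle+\frac{3\theta^2}2\|z^+-z\|_B^2+\frac14\|g-\nabla f(y)\|_{B^{-1}}^2 .$$

By (10), the last term has mean at most $(1-\theta)\mathcal D_f(w,y)$. Add $\psi(x)\le\theta\psi(z^+)+(1-\theta)\psi(w)$, and compare $z^+$ with $u^*$ in the strongly convex subproblem. Using $\theta(y-z)=(1-\theta)(w-y)$ and the convexity of $f$, we obtain

$$\mathbb E\Delta(x)\le(1-\theta)\Delta(w)+\frac{3\theta^2}2\,\mathbb E\big[\|z-u^*\|_B^2-\|z^+-u^*\|_B^2\big].$$

Start with $z=w=w_0$. After every $n$ steps, replace the anchor by the average of the last $n$ points $x$, and keep $z$. Summing over $S$ epochs and applying (9) gives

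$$\theta\sum_{j=1}^S\mathbb E\Delta(w_j)\le\big(1+3\theta^2\kappa/n\big)\Delta(w_0)\le2\Delta(w_0).$$

With $S=\lceil4/\theta\rceil$, the average of $w_1,\dots,w_S$ halves the expected gap at a cost of $O(n+\sqrt{n\gamma_2/\sigma})$ queries.

Finally, minimizing $\psi$ plus the second-order Taylor polynomial of $f$ at $x_0$ gives an initial gap of at most $L_3D^3/3$. After $O(\log(2L_3D^3/\epsilon))$ restarts we have $\mathbb E\Delta\le\epsilon/20$. Since $F(u)-F(x^*)\le\Delta(u)+\epsilon/20$, Markov's inequality completes the proof. ∎

### Proof of Corollary 2

Let $\ell_-$ and $\ell_+$ be the smallest and largest of $L_3D$, $\gamma_2$ and $\gamma_1/D$. The class of Assumption 1 contains the class in which all three equal $\ell_-$, and is contained in the class in which all three equal $\ell_+$. Both satisfy Assumption 2, so Theorems 2–4 apply to them.

It remains to drop the additive $n$ from the convex entry for $\mathsf T$. Put $\kappa=\ell_\pm D^2/\epsilon$. If $n>n^{3/4}\sqrt\kappa$, then $n>\kappa^2$ and hence $\kappa^2<n^{3/4}\sqrt\kappa$. The middle term therefore does not attain the minimum in that case, with or without the additive $n$. ∎
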